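# Survival Analysis Between Two Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Under dependent censoring, a known copula determines the survival function, while an unknown copula leaves only Peterson's bounds. This paper solves the intermediate problem for two competing risks, in which the copula is known only to lie pointwise between two given copulas. The sharp bounds are obtained by inserting both copulas into a copula-graphic recursion and optimizing over the time grid. No smoothness or parametric form is required, and one model attains the upper bound for one risk and the lower bound for the other at all times simultaneously. One-sided assumptions, including positive and negative quadrant dependence, give closed forms. For a band of width $\epsilon$ around a smooth copula, the identified range has width of order $\sqrt{\epsilon}$, and we determine the constant. Evaluating only the two bounding copulas can therefore understate the uncertainty by an arbitrarily large factor.

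## 1 INTRODUCTION

In survival analysis with two competing risks, we see only the smaller of two latent times $T_1,T_2$ and its index. These observations do not determine the distribution of $T_1$ (Tsiatis, 1975). The copula-graphic method restores identification by assuming the copula of $(T_1,T_2)$ (Zheng & Klein, 1995; Carrière, 1995). Yanagisawa & Akiyama (2025) turn this method into a two-step algorithm for individual survival functions: any density estimator supplies the observable probabilities, and a recursion converts them into marginal distributions. For an unknown copula they give individual versions of the bounds of Peterson (1976).

An analyst usually has more than no information and less than the exact copula. For this situation, Appendix A of Yanagisawa & Akiyama (2025) suggests running the algorithm with the two extreme members of a range of Frank copulas. This is justified within a suitably ordered Archimedean family (Rivest & Wells, 2001), but it assumes the form of the dependence as well as a range for its strength. We drop the assumption on the form and keep only $L\le C\le U$, where $L$ and $U$ are given copulas. This raises three questions.

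**Q1: Can the sharp bounds be obtained by postprocessing the same observable probabilities?** Yes. We give two scalar recursions whose optimal values over time grids are the sharp bounds, for every pair $L\le U$ (Secs. 3 and 4). The identified set of survival curves has a greatest and a least element.

**Q2: What does the sign of the dependence tell us?** Under positive quadrant dependence, the sharp upper bound is one minus the largest conditional cumulative incidence over landmark times. Under negative quadrant dependence, the sharp lower bound is the survival rate among subjects not yet censored (Sec. 5). In general, neither is the Kaplan–Meier curve.

**Q3: Do the two bounding copulas approximately bracket the answer when the band is narrow?** No. The identified range is of order $\sqrt\epsilon$, and the distance between the two endpoint curves is negligible in comparison (Sec. 6).

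Earlier bounds for net survival restrict a ratio of hazards (Slud & Rubinstein, 1983) or vary the copula within a structured family (Klein & Moeschberger, 1988; Zheng & Klein, 1995; Fan & Liu, 2018). Pointwise copula bounds have been studied mainly in risk aggregation, where the marginals are given. Williamson & Downs (1990) use a one-sided bound there, and Lux & Rüschendorf (2019) and Bartl et al. (2017) obtain infinite-dimensional dual problems for two-sided bounds. Mandel & Rodan (2026) show, for ordinal causal effects, that positive dependence need not make independence a bounding case. In our problem the marginals are the unknowns, so the band is a nonlinear constraint on the joint law. To our knowledge, its sharp bounds have not been determined before.

## 2 PRELIMINARIES

We fix a feature vector and omit it from the notation. The copula and its bounds may depend on it. The observation is $(T,\Delta)\in(0,\infty)\times\{1,2\}$, and we assume that $T$ has no atoms. Write

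$$V_k(t)=\Pr(T\le t,\Delta=k),\qquad V_k(s,t)=V_k(t)-V_k(s),\qquad \pi(t)=\Pr(T>t),$$

and $\tau=\sup\{t:\pi(t)>0\}$. We call risk 1 the event and risk 2 censoring. The symbols $\vee$ and $\wedge$ denote maximum and minimum.

**Copulas.** A copula is a distribution function on $[0,1]^2$ with uniform marginals. It is nondecreasing and 1-Lipschitz in each argument, and $C(u',v)-C(u,v)$ is nondecreasing in $v$ whenever $u\le u'$. Every copula lies between $W(u,v)=(u+v-1)_+$ and $M(u,v)=u\wedge v$.

**Models.** A *model with copula $C$* is a random vector $(T_1,T_2,\Delta)\in[0,\infty]^2\times\{1,2\}$ such that $T_\Delta=T_1\wedge T_2$, the pair $(T_\Delta,\Delta)$ has the observed law, and

$$\Pr(T_1>s,\,T_2>t)=C(S_1(s),S_2(t)),\qquad S_k(t)=\Pr(T_k>t). \tag{1}$$

Given copulas $L\le U$, the model is *admissible* if $L\le C\le U$ on $[0,1]^2$. Here $C$ is the survival copula. In two dimensions, a band for it is equivalent to a band for the ordinary copula.

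Ties $T_1=T_2$ may carry either label. This convention makes the bounds attained, and Proposition 2 treats models without ties.

## 3 TWO-STEP ALGORITHM FOR A COPULA BAND

### 3.1 STEP 1: ESTIMATION OF THE OBSERVED LAW

We keep the first step of Yanagisawa & Akiyama (2025). On a grid $0=\zeta_0<\dots<\zeta_B$, it provides estimates $\hat V_k(\zeta_b)$ and $\hat\pi=1-\hat V_1-\hat V_2$. Let $\eta$ be a number with $|\hat V_k(\zeta_b)-V_k(\zeta_b)|\le\eta$ for all $k$ and $b$.

### 3.2 STEP 2: PROPAGATION OF BOUNDS

For $s<t$ and $a\in[0,1]$, define

$$\Phi_{s,t}(a)=\max\{u:\ L(u,v)+V_1(s,t)\le U(a,v)\vee\pi(s)\ \text{ for all } v\}, \tag{2}$$

$$\Psi_{s,t}(a)=\min\{u:\ U(u,v)\ge (L(a,v)-V_1(s,t))\wedge\pi(t)\ \text{ for all } v\}, \tag{3}$$

where $u$ and $v$ range over $[0,1]$. The two sets are closed intervals containing $0$ and $1$, respectively, and both maps are nondecreasing in $a$. They carry an upper or a lower bound on $S_1(s)$ forward to time $t$. Let

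$$\alpha_1(t)=\inf\ \Phi_{t_{m-1},t_m}\circ\dots\circ\Phi_{t_0,t_1}(1),\qquad
\beta_1(t)=\sup\ \Psi_{t_{m-1},t_m}\circ\dots\circ\Psi_{t_0,t_1}(1), \tag{4}$$

where the infimum and supremum run over all finite grids $0=t_0<\dots<t_m=t$, and let $\alpha_1(0)=\beta_1(0)=1$. Define $\alpha_2,\beta_2$ by exchanging the two risks and the two arguments of $L$ and $U$.

Restricting (4) to subgrids of $\{\zeta_b\}$ gives a dynamic program with $O(B^2)$ evaluations of (2) and (3).

**Algorithm 1** Bounds for a copula band

1. Define $\hat\Phi$ by (2), using $\hat V_1(s,t)-2\eta$ and $\hat\pi(s)+2\eta$.
2. Define $\hat\Psi$ by (3), using $\hat V_1(s,t)+2\eta$ and $\hat\pi(t)-2\eta$.
3. Set $\hat\alpha_0=\hat\beta_0=1$.
4. For $b=1,\dots,B$, output $\hat\alpha_b=\min_{i<b}\hat\Phi_{\zeta_i,\zeta_b}(\hat\alpha_i)$ and $\hat\beta_b=\max_{i<b}\hat\Psi_{\zeta_i,\zeta_b}(\hat\beta_i)$.

**Remarks.** When $L=U$, the maps (2) and (3) reduce to the recursion of Yanagisawa & Akiyama (2025) with their tie weight $w_1$ equal to $0$ and $1$, respectively. When $L<U$, the grid matters even for exact data. A long step loses the order of events and censorings within it, while every additional step pays for the gap between $U$ and $L$. The next section shows that the best balance of these two losses discards no information.

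## 4 THEORETICAL ANALYSIS

**Theorem 1.** *(Sharp bounds.) Let $L\le U$ be arbitrary copulas.*

*(a) Every admissible model satisfies $\beta_k(t)\le S_k(t)\le\alpha_k(t+)$ for $k=1,2$ and all $t$.*

*(b) There is an admissible model such that*

$$S_1(t)=\alpha_1(t+)\quad\text{and}\quad S_2(t)=\beta_2(t)\qquad\text{for all } t<\tau .$$

*The same holds with the two risks exchanged.*

The right limit appears because survival functions are right-continuous. It differs from $\alpha_k(t)$ at no more than countably many times.

Part (a) is elementary and is proved in Appendix A. Part (b) is the main result. It requires a single copula that makes the bounds tight at every time and stays inside the band on the whole square. In Appendix B we construct it for permutations, by one greedy pass forward in time and one backward, and then take a limit.

**Proposition 1.** *(Validity and convergence.) Algorithm 1 satisfies $\hat\beta_b\le\beta_1(\zeta_b)$ and $\alpha_1(\zeta_b)\le\hat\alpha_b$. If $\eta$ and the mesh tend to zero while $t$ remains a grid point, its outputs at $t$ converge to $\beta_1(t)$ and $\alpha_1(t)$.*

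**Proposition 2.** *(Models without ties.) Suppose that $L<U$ on $(0,1)^2$ and that $V_1,V_2$ are strictly increasing on $[0,\tau)$. For every admissible model there is a sequence of admissible models, with absolutely continuous copulas and $\Pr(T_1=T_2)=0$, whose marginals converge to $S_k$ at every continuity point of $S_k$ in $[0,\tau)$.*

The proofs are in Appendices A and C.

## 5 ONE-SIDED BOUNDS

If one side of the band is vacuous, the optimization in (4) can be solved explicitly.

**Corollary 1.** *(a) If $U=M$, then $\beta_1=\pi$ and*

$$\alpha_1(t)=\max\{u:\ L(u,\pi(s))\le\pi(s)-V_1(s,t)\ \text{ for all } s\le t\}.$$

*(b) If $L=W$, then $\alpha_1=1-V_1$ and*

$$\beta_1(t)=\min\{u:\ U(u,1-V_2(t))\ge\pi(t)\}.$$

The proof is in Appendix A. Taking $L=W$ and $U=M$ recovers Peterson's bounds $\pi\le S_1\le 1-V_1$. Under positive quadrant dependence, $C(u,v)\ge uv$, the sharp bounds for $t<\tau$ are

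$$\pi(t)\le S_1(t)\le 1-\max_{s\le t}\Pr(T\le t,\Delta=1\mid T>s). \tag{5}$$

Under negative quadrant dependence, $C(u,v)\le uv$, they are

$$\frac{\pi(t)}{1-V_2(t)}\le S_1(t)\le 1-V_1(t). \tag{6}$$

## 6 SQUARE-ROOT LAW

We now let the band shrink to a smooth copula.

**Assumption 1.** *The observed law comes from a model with copula $C_0$ and marginals $S_1^0,S_2^0$ satisfying the following conditions.*

*(1) (Copula.) $C_0$ is of class $\mathcal C^2$ on $[0,1]^2$, and its density $c$ is positive there.*

*(2) (Marginals.) On $[0,t^*]$, each $S_k^0$ is positive and has a continuous density $f_k>0$.*

When a function on the square appears as a function of time $s$, it is evaluated at $(S_1^0(s),S_2^0(s))$. With this convention, put

$$p_k=\partial_kC_0,\qquad \rho=c\left(\frac{f_1}{p_2}+\frac{f_2}{p_1}\right).$$

**Theorem 2.** *Let Assumption 1 hold, and let $\mathcal C_\epsilon$ be one of the following sets.*

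*(a) The band between copulas $L_\epsilon=C_0+\epsilon\ell_\epsilon$ and $U_\epsilon=L_\epsilon+\epsilon d_\epsilon$, where the $\ell_\epsilon$ are uniformly Lipschitz, $d_\epsilon\ge0$, and $d_\epsilon\to d$ uniformly.*

*(b) The set of copulas with $\|C-C_0\|_\infty\le\epsilon$. In this case put $d\equiv2$.*

*For $t<t^*$, the supremum and infimum of $S_1(t)$ over models with copula in $\mathcal C_\epsilon$ are $S_1^0(t)\pm\kappa(t)\sqrt\epsilon+o(\sqrt\epsilon)$ as $\epsilon\downarrow0$, where*

$$\kappa(t)=\frac1{p_1(t)}\int_0^t\sqrt{2\,d(s)\,c(s)f_1(s)f_2(s)}\ \exp\Big(-\int_s^t\rho\Big)\,\mathrm ds. \tag{7}$$

The proof is in Appendix D. Applied with $d_\epsilon=0$, the theorem shows that each endpoint copula in (a) moves $S_1(t)$ by only $o(\sqrt\epsilon)$. Whenever $\kappa(t)>0$, the two endpoint curves therefore span a vanishing fraction of the identified range.

## 7 EXAMPLES

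Let the observed law be that of two independent unit exponential times. Then $\pi(t)=e^{-2t}$, $V_1=V_2=(1-\pi)/2$, and the population Kaplan–Meier curve is $e^{-t}$. The table gives the sharp bounds on $S_1(t)$. Its last row uses the expansion $C_\theta=uv+\frac\theta2uv(1-u)(1-v)+O(\theta^2)$ of the Frank copula.

| Assumption | Sharp bounds on $S_1(t)$ |
|---|---|
| None | $e^{-2t}$ and $(1+e^{-2t})/2$ |
| $C\ge uv$ | $e^{-2t}$ and $(1+e^{-2t})/2$ |
| $C\le uv$ | $2/(1+e^{2t})$ and $(1+e^{-2t})/2$ |
| $\sup\lvert C-uv\rvert\le\epsilon$ | $e^{-t}\pm2(1-e^{-t})\sqrt\epsilon+o(\sqrt\epsilon)$ |
| $C_{-\theta}\le C\le C_\theta$ | $e^{-t}\pm e^{-t}(t-1+e^{-t})\sqrt{2\theta}+o(\sqrt\theta)$ |

In this example, positive quadrant dependence does not improve Peterson's bounds at all.

## 8 CONCLUSION

A pointwise copula band leads to sharp bounds that can be computed from the output of any density estimator. With $K>2$ risks, Theorem 1 applies to a band for the copula of $T_1$ and $\min_{k\ge2}T_k$. A two-sided band for the full $K$-dimensional copula is not covered here.

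## A BASIC PROPERTIES OF THE RECURSIONS

Call a $[0,1]$-valued function $a$ a *subsolution* if $a(t)\le\Phi_{s,t}(a(s))$ for all $s<t$. Call $b$ a *supersolution* if $b(0)=1$ and $b(t)\ge\Psi_{s,t}(b(s))$ for all $s<t$.

**Lemma 1.** *On every interval $[0,t^*]$, $\alpha_1$ is the greatest subsolution and $\beta_1$ is the least supersolution. Moreover, $\alpha_k,\beta_k\ge\pi$, and the functions $\alpha_k+V_k$ and $\beta_k$ are nonincreasing.*

*Proof.* Induction along a grid shows that subsolutions lie below $\alpha_1$ and supersolutions lie above $\beta_1$. If $g$ is the value of a grid ending at $s$, then $\alpha_1(t)\le\Phi_{s,t}(g)$. Letting $g\downarrow\alpha_1(s)$ in the inequalities of (2) shows that $\alpha_1$ is a subsolution. The argument for $\beta_1$ is the same.

The function $\pi$ is a subsolution, since $L(\pi(t),v)+V_1(s,t)\le\pi(s)$. Hence $\alpha_1\ge\pi$, and taking $v=1$ in (2) gives $\alpha_1(t)+V_1(s,t)\le\alpha_1(s)$. Taking $s=0$ and $v=1$ in (3) gives $\beta_1\ge\pi$. Finally, $\Psi_{s,t}(a)$ is at most $a$ and is nonincreasing in $t$. Truncating a grid at an earlier time therefore cannot decrease its value, so $\beta_1$ is nonincreasing. ∎

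**Proof of Theorem 1(a).** In a model with copula $C$, let $D(v)=C(S_1(s),v)-C(S_1(t),v)$, which is nondecreasing in $v$. The inclusions

$$\{s<T_1\le t,\ T_2>t\}\subseteq\{s<T\le t,\ \Delta=1\}\subseteq\{s<T_1\le t,\ T_2>s\}$$

give $D(S_2(t))\le V_1(s,t)\le D(S_2(s))$. Consequently, for every $v$,

$$C(S_1(t),v)+V_1(s,t)\le C(S_1(s),v)\vee\pi(s), \tag{8}$$

$$C(S_1(t),v)\ge(C(S_1(s),v)-V_1(s,t))\wedge\pi(t). \tag{9}$$

In (8), the first term on the right suffices for $v\ge S_2(s)$, and the second for $v\le S_2(s)$. In (9), the first suffices for $v\le S_2(t)$, and the second for $v\ge S_2(t)$. If $L\le C\le U$, then $S_1$ is thus both a subsolution and a supersolution. Lemma 1 and right-continuity finish the proof. ∎

**Proof of Proposition 1.** The corrections by $2\eta$ relax the constraints in (2) and (3), and the algorithm uses only some of the grids in (4). This proves the inequalities.

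For convergence, fix a grid $t_0<\dots<t_m=t$, approximate its points by points $\zeta_b$, and iterate $\hat\Phi$ along them. Any subsequential limit $(u_0,\dots,u_m)$ of the iterates satisfies $u_i\le\Phi_{t_{i-1},t_i}(u_{i-1})$, by continuity of $L,U,V_1,\pi$. The limit superior of the upper output is therefore at most the value of the fixed grid. Take the infimum over grids. The lower output is treated in the same way. ∎

**Proof of Corollary 1.** (a) Since $M(\pi(t),v)=v\wedge\pi(t)$, the function $\pi$ is a supersolution, so $\beta_1=\pi$.

Let $a(t)$ denote the stated maximum. Taking $v=\pi(s)$ in (2) gives $\alpha_1\le a$. The Lipschitz property of $L$ shows that $a(t)+V_1(s,t)$, which is at most $1$, meets all the conditions defining $a(s)$. Hence $L(a(t),v)+V_1(s,t)\le a(s)$. The left side is also at most $v\vee\pi(s)$, by the condition at $s$ and the Lipschitz property. Thus $a$ is a subsolution, and $a=\alpha_1$.

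(b) We have

$$W(1-V_1(t),v)+V_1(s,t)=(v-V_1(s))\vee V_1(s,t)\le U(1-V_1(s),v)\vee\pi(s).$$

So $1-V_1$ is a subsolution, and it equals $\alpha_1$ by Lemma 1.

Let $b(t)$ denote the stated minimum. Taking $s=0$ and $v=1-V_2(t)$ in (3) gives $\beta_1\ge b$. Since $U\ge W$, we have $b(s)\le1-V_1(s)$, and hence $W(b(s),v)-V_1(s,t)\le(v-V_1(t))_+$. The Lipschitz property gives $U(b(t),v)\ge(v-V_1(t))_+\wedge\pi(t)$. Thus $b$ is a supersolution, and $b=\beta_1$. ∎

## B PROOF OF SHARPNESS

### B.1 A CONSTRUCTION FOR PERMUTATIONS

The *counting function* of a permutation $\sigma$ of $[N]=\{1,\dots,N\}$ is $(x,y)\mapsto\#\{x'\le x:\sigma(x')\le y\}$, defined on $\{0,\dots,N\}^2$. We call $x$ a column and $y$ a row.

Let $\lambda,\mu$ be permutations with counting functions $\mathsf L\le\mathsf U$, and let $\delta_1,\dots,\delta_N\in\{1,2\}$. Step $j$ is an event if $\delta_j=1$ and a censoring otherwise. We assign a point $(x_j,y_j)$ to each step. Large columns and rows will represent early event and censoring times.

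**Forward pass.** Start from $A_0=[N]$ and $u_0=N$. For the set $A_j$ of columns remaining after step $j$, put

$$g_j(x)=|A_j\cap[1,x]|,\qquad v_j=\min\{y\ge0:\ g_j(x)\le\mathsf U(x,y)\text{ for all }x\}.$$

Step $j$ removes one column, so that $A_j=A_{j-1}\setminus\{x_j\}$.

- At an event, set $x_j=\max A_{j-1}$ and $u_j=x_j-1$.
- At a censoring, set $y_j=v_{j-1}$, $x_j=\min\{x\in A_{j-1}:\lambda(x)\ge y_j\}$ and $u_j=u_{j-1}$.

**Backward pass.** Treat the events in decreasing order of $j$. Let $y_j$ be the smallest row in $\mu([1,x_j])$ that is not used by a censoring or by a later event.

The censoring rule adapts the classical greedy method for covering problems (Hoffman et al., 1985). Both $u_j$ and $v_j$ are nonincreasing, $v_0=N$, and $v_j\ge N-j$. Also $A_j\subseteq[1,u_j]$, and every column removed by an event up to step $j$ exceeds $u_j$.

**Lemma 2.** *Both passes are well defined, and the following statements hold.*

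*(i) $x_j\le u_{j-1}$ and $y_j\le v_{j-1}$. At an event $x_j>u_j$, and at a censoring $y_j>v_j$.*

*(ii) At a censoring, $g_j(x)=\mathsf L(x,y_j-1)$ for all $x<x_j$. Moreover, some $z_j\in A_{j-1}$ satisfies $z_j\ge x_j$, $z_j\ge\mu^{-1}(y_j)$ and $g_j(z_j)=\mathsf U(z_j,y_j-1)$.*

*(iii) The points $(x_j,y_j)$ form a permutation whose counting function satisfies $\mathsf L\le\mathsf C\le\mathsf U$.*

*Proof.* We check the forward pass by induction. Let $j$ be a censoring. By minimality of $v_{j-1}=y_j\ge1$, there is a least column $z_j$ with $g_{j-1}(z_j)>\mathsf U(z_j,y_j-1)$. Since it is the least one, $z_j\in A_{j-1}$. We have

$$\mathsf U(z_j,y_j-1)<g_{j-1}(z_j)\le\mathsf U(z_j,y_j)\le\mathsf U(z_j,y_j-1)+1, \tag{10}$$

so $\mu^{-1}(y_j)\le z_j$.

Earlier censorings removed only columns with $\lambda(x)\ge y_j$. Hence every $x\le u_{j-1}$ with $\lambda(x)<y_j$ belongs to $A_{j-1}$. The number of such columns in $[1,z_j]$ is $\mathsf L(z_j,y_j-1)$, which is less than $g_{j-1}(z_j)$. Therefore $x_j$ exists and $x_j\le z_j$. Its minimality and (10) give (ii).

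The inequality $g_j(x)\le\mathsf U(x,y_j-1)$ holds for $x<z_j$ by the choice of $z_j$. It holds for $x\ge z_j$ because $g_j(x)=g_{j-1}(x)-1$. Thus $v_j<y_j$. In particular, the rows used by censorings are distinct.

Now let $j$ be an event. The set $\mu([1,x_j])$ contains

$$\mathsf U(x_j,v_{j-1})\ge g_{j-1}(x_j)=N-j+1$$

rows that are at most $v_{j-1}$. Earlier censorings use none of these rows, and later steps use at most $N-j$. So $y_j$ exists and $y_j\le v_{j-1}$. This proves (i) and shows that the points form a permutation.

Suppose that $\mathsf C(x,y)>\mathsf U(x,y)$, with $y$ minimal for this $x$. Then $y=y_j$ for a step with $x_j\le x<\mu^{-1}(y)$. By the backward rule, this step is not an event. Hence $x<z_j\le u_{j-1}$ and $y=v_{j-1}$. By (i), no earlier point lies in $[1,x]\times[1,y]$. It follows that $\mathsf C(x,y)\le g_{j-1}(x)\le\mathsf U(x,y)$, a contradiction.

Suppose that $\mathsf C(x,y)<\mathsf L(x,y)$, with $x$ minimal for this $y$. Then $x=x_j$ for a step with $\lambda(x)\le y<y_j$. By the forward rule, this step is an event. The choice of $y_j$ shows that every row of $\mu([1,x])\cap[1,y]$ is used by a censoring or by a later event. These censorings also come after $j$, because $y<v_{j-1}$. All steps after $j$ have columns below $x$. Hence $\mathsf C(x,y)\ge\mathsf U(x,y)\ge\mathsf L(x,y)$, a contradiction. ∎

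Write $R_k(i,j)=\#\{m:i<m\le j,\ \delta_m=k\}$. The next lemma shows that the construction is extremal for discrete versions of (2) and (3).

**Lemma 3.** *Assume that $\mathsf L<\mathsf U$ on $[N-1]^2$, that $p\le q<N$, and that the first $p$ steps are censorings. Let $a_j,b_j\in\{0,\dots,N\}$ for $p\le j\le q$.*

*(a) Suppose that $a_j+R_1(p,j)$ is nonincreasing and that, for $p\le i<j\le q$ and $1\le y<N$,*

$$\mathsf L(a_j,y)+R_1(i,j)<\mathsf U(a_i,y)\vee(N-i). \tag{11}$$

*Then $a_j\le u_j$ for $p\le j\le q$.*

*(b) Suppose that $g_p\le\mathsf L(\cdot,b_p)$ and that, for $p\le i<j\le q$ and $x\in[N]$,*

$$\mathsf U(x,b_j)\ge(\mathsf L(x,b_i)-R_2(i,j)+1)\wedge(N-j). \tag{12}$$

*Then $v_j\le b_j$ for $p\le j\le q$.*

*Proof.* (a) Suppose that $j$ is the first index with $a_j>u_j$. Since $u_p=N$ and the sequence $a$ is nonincreasing, step $j$ is an event and $a_j\ge x_j$. Some earlier censoring removed a column above $x_j$, since otherwise $u_j=N-R_1(p,j)\ge a_j$. Let $m$ be the last such step, and put $y=y_m-1$ and $z=z_m>x_j$. Then $1\le N-m\le y<N$.

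By Lemma 2(ii), the set $A_m\cap(x_j,z]$ has $\mathsf U(z,y)-\mathsf L(x_j,y)$ elements, and this number is positive by assumption. After step $m$, the elements of $A_m\cap[x_j,N]$ are removed by successive events in decreasing order. Let $i\in(p,j)$ be the event that removes the largest element of $A_m\cap(x_j,z]$. Then

$$R_1(i,j)=\mathsf U(z,y)-\mathsf L(x_j,y),\qquad a_i\le u_i<z,\qquad N-i\le g_m(z)=\mathsf U(z,y).$$

Thus $\mathsf L(a_j,y)+R_1(i,j)\ge\mathsf U(z,y)\ge\mathsf U(a_i,y)\vee(N-i)$, contradicting (11).

(b) The case $j=p$ follows from $\mathsf L\le\mathsf U$. For $j>p$ we use induction and show that $g_j(x)\le\mathsf U(x,b_j)$. By monotonicity it suffices to take $x\le\max A_j$. No event up to step $j$ has then removed a column in $[1,x]$.

If no censoring in $(p,j]$ removed a column above $x$, then

$$g_j(x)=g_p(x)-R_2(p,j)\le\mathsf L(x,b_p)-R_2(p,j).$$

Otherwise, let $m$ be the last such censoring. Lemma 2(ii) and $y_m=v_{m-1}\le b_{m-1}$ give

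$$g_j(x)=\mathsf L(x,y_m-1)-R_2(m,j)\le\mathsf L(x,b_{m-1})-R_2(m-1,j)+1.$$

In both cases $g_j(x)\le N-j$ as well, so (12) applies. ∎

### B.2 PASSAGE TO THE LIMIT

**Lemma 4.** *Let random vectors $(T_1^n,T_2^n,\Delta^n)$ satisfy (1) with copulas $C_n$ and marginals $S_k^n$. Suppose that both $(T^n_{\Delta^n},\Delta^n)$ and $(T_1^n\wedge T_2^n,\Delta^n)$ converge in law to $(T,\Delta)$. Along a subsequence, $C_n$ converges uniformly to a copula $C$, and the vectors converge in law to a model with copula $C$.*

*Proof.* The set of copulas is compact by the Arzelà–Ascoli theorem, and $[0,\infty]^2\times\{1,2\}$ is compact. In a joint subsequential limit, $T_\Delta\ge T_1\wedge T_2$ and the two variables have the same law, so they agree almost surely. Equation (1) passes to the limit at continuity points of the marginals and extends by right-continuity. ∎

**Proof of Theorem 1(b).** Rounding errors could accumulate along a grid with many steps. We prevent this by widening the band slightly.

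*The band.* There are permutations of $[n]$ whose counting functions are uniformly within $e_n=o(n)$ of $nL(x/n,y/n)$ and $nU(x/n,y/n)$. By the Glivenko–Cantelli theorem, the ranks of samples from $L$ and $U$ provide them.

Put $h=\lceil e_n\rceil+3$ and $N=n+4h$. Define $\lambda$ and $\mu$ on $(2h,N-2h]$ by shifting these permutations by $2h$ in both coordinates. On the remaining columns, set $\lambda(x)=N+1-x$ and $\mu(x)=x$. At integer points $(x,y)=(2h+nu,\,2h+nv)$ with $u,v\in[0,1]$,

$$|\mathsf L(x,y)-nL(u,v)|\le e_n,\qquad|\mathsf U(x,y)-2h-nU(u,v)|\le e_n. \tag{13}$$

If $x$ or $y$ lies outside $(2h,N-2h)$, then

$$\mathsf L(x,y)=(x+y-N)_+,\qquad\mathsf U(x,y)=x\wedge y. \tag{14}$$

Hence $\mathsf L\le\mathsf U$, with strict inequality on $[N-1]^2$.

*The data.* Put $p=3h$ and $q=p+n-1$. Let $\theta_j=0$ for $j\le p$, let $\theta_j=\infty$ for $j>q$, and otherwise let $\theta_j$ be the first time at which $\pi=1-(j-p)/n$. Make the first $p$ steps censorings. Choose the next labels so that $R_1(p,j)=\lfloor nV_1(\theta_j)\rfloor$ for $p\le j\le q$, which is possible because the increments of $nV_1(\theta_j)$ lie in $[0,1]$. The remaining labels are arbitrary. For $p\le i\le j\le q$,

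$$|R_k(i,j)-nV_k(\theta_i,\theta_j)|\le1,\qquad N-j=h+n\pi(\theta_j). \tag{15}$$

*The comparison.* Define

$$a_j=2h+\lfloor n(\alpha_1+V_1)(\theta_j)\rfloor-R_1(p,j),\qquad b_j=2h+\lfloor n\beta_2(\theta_j)\rfloor.$$

By Lemma 1, both lie in $[2h,N-2h]$, and $a_j+R_1(p,j)$ is nonincreasing. We check (11) in three ranges.

- For $y\le2h$, its left side is $R_1(i,j)<N-i$.
- For $N-2h\le y<N$, its left side is less than $a_j+R_1(i,j)\le a_i=\mathsf U(a_i,y)$.
- For $y=2h+nv$ in between, put $Z=U(\alpha_1(\theta_i),v)\vee\pi(\theta_i)$. Since $\alpha_1$ is a subsolution, (13) and (15) bound the left side by $nZ+e_n+2$. The right side is at least $nZ+h$.

We check (12) in the same way.

- For $x\le2h$, its left side is $x\ge1$ and its right side is at most $1$.
- For $x\ge N-2h$, its left side is $b_j\ge N-j$, because $\beta_2\ge\pi$.
- For $x=2h+nu$ in between, put $Z=(L(u,\beta_2(\theta_i))-V_2(\theta_i,\theta_j))\wedge\pi(\theta_j)$. Since $\beta_2$ is a supersolution for risk 2, the left side is at least $nZ+2h-e_n-1$. The right side is at most $nZ+h$.

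Finally, the first $2h$ steps remove the columns $1,\dots,2h$ in order, since $y_m\le N+1-m=\lambda(m)$ for $m\le2h$. Thus $g_p(x)\le(x-2h)_+=\mathsf L(x,b_p)$. Lemma 3 now gives $u_j\ge a_j$ and $v_j\le b_j$ for $p\le j\le q$.

*The model.* Draw $j$ uniformly from $[N]$, and put $\Delta^n=\delta_j$. Let $T_1^n=\theta_i$ for the first $i$ with $u_i<x_j$, or $T_1^n=\infty$ if there is none. Let $T_2^n=\theta_{i-1}$ for the first $i$ with $v_i<y_j$. Lemma 2(i) gives

$$\theta_{j-1}\le T_1^n\wedge T_2^n\le T^n_{\Delta^n}\le\theta_j.$$

Together with (15) and $h=o(n)$, this gives the convergence required in Lemma 4. With $J(t)=\max\{i:\theta_i\le t\}$, we have

$$S_1^n(t)=\frac{u_{J(t)}}N,\qquad S_2^n(t)=\frac{v_{J(t)+1}}N.$$

Equation (1) holds with the copula that interpolates $\mathsf C/N$ bilinearly. By Lemma 2(iii), (13) and (14), the limiting model of Lemma 4 is admissible.

Fix $t<\tau$. For large $n$ we have $J(t)+1\le q$, and $\theta_{J(t)}\le t<\theta_{J(t)+1}$. Since $\alpha_1$ and $\beta_2$ are nonincreasing,

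$$S_1^n(t)\ge\alpha_1(t)-o(1),\qquad S_2^n(t)\le\beta_2(t)+o(1).$$

The limit therefore satisfies $S_1\ge\alpha_1$ and $S_2\le\beta_2$ at its continuity points in $[0,\tau)$. Taking right limits and applying part (a) proves the theorem. ∎

## C PROOF OF PROPOSITION 2

A model with copula $C$ can be realized by drawing $(X_1,X_2)\sim C$, setting $T_k=\inf\{t:S_k(t)\le X_k\}$, and drawing $\Delta$ from its conditional law given $(T_1,T_2)$.

*Uniqueness.* We first show that $C$ determines the marginals on $[0,\tau)$. Zheng & Klein (1995) prove uniqueness for copulas with positive density. The argument below, modeled on the decomposition lemma for stable matchings, also allows singular copulas and ties.

Realize two models with the same $(X_1,X_2)$, and let $E=\{(t,k):S_k(t)<S_k'(t)\}$. Up to null sets,

$$\{(T',\Delta')\in E\}\subseteq\{T<T'\}\subseteq\{(T,\Delta)\in E\}.$$

On the first event, $S_k(T')<S'_k(T')\le X_k$ for $k=\Delta'$. Since $T'$ is almost surely a continuity point of $S_k$, it follows that $T_k<T'$. On the middle event, $S_\Delta(T)\le X_\Delta<S'_\Delta(T)$.

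The outer events have equal probability, so all three coincide almost surely. Equality of the observed laws then gives $\mathbb E[e^{-T};T<T']=\mathbb E[e^{-T'};T<T']$, so the events are null. By symmetry, $S_k=S_k'$ holds $\mathrm dV_k$-almost everywhere. Strict monotonicity of $V_k$ and right-continuity extend this to $[0,\tau)$.

*Approximation.* Let $C$ lie in the band. For $0<\eta<1$, put $C'=(1-\eta)C+\eta(L+U)/2$. The function $\gamma=(C'-L)\wedge(U-C')$ is continuous and positive on $(0,1)^2$. Partition $(0,1)^2$ into countably many half-open dyadic squares $Q$, each of side at most $\eta\wedge\inf_Q\gamma$.

On each $Q$ of positive mass, replace the measure of $C'$ by the product of its two marginals on $Q$, divided by its mass. This changes the distribution function only inside $Q$, and by at most the side of $Q$. We obtain absolutely continuous copulas $C_\eta$ in the band, with $C_\eta\to C$ as $\eta\to0$.

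Theorem 1, applied with both bounds equal to $C_\eta$, provides a model with this copula. Since $T$ has no atoms, a tie almost surely forces $(X_1,X_2)=(S_1(T),S_2(T))$. Such points lie on a monotone curve, which has Lebesgue measure zero, so ties have probability zero. Lemma 4 and uniqueness complete the proof. ∎

## D PROOF OF THE SQUARE-ROOT LAW

In case (b), put $L_\epsilon=C_0-\epsilon$, $U_\epsilon=C_0+\epsilon$ and $d_\epsilon=2$. Write $m=cf_1f_2$ and $\psi_0=\sqrt{2dm}$, both continuous on $[0,t^*]$. Under Assumption 1, $V_k'=p_kf_k>0$.

**Comparison curves.** For $\pi(t)\le u\le1$, let $y(u,t)$ solve $C_0(u,y)=\pi(t)$, and put $H(u,t)=\partial_1C_0(u,y(u,t))$. Both functions are $\mathcal C^1$, and $H$ is bounded away from zero. For a continuous function $\psi$, solve

$$H(a,t)\,a'=-V_1'+\sqrt\epsilon\,\psi,\qquad a(0)=1,$$

and put $b(t)=y(a(t),t)$. For small $\epsilon$ the solution remains in the domain, because $a'<0$ everywhere, and $H=1$ and $a'>\pi'$ on the edge $a=\pi$.

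At $\epsilon=0$ the solution is $S_1^0$. We have $\partial_uH=\partial_1^2C_0-cp_1/p_2$ along it, and $p_1'=-f_1\partial_1^2C_0-cf_2$. Linearization and Gronwall's inequality therefore give $(a,b)\to(S_1^0,S_2^0)$ in $\mathcal C^1$ and

$$a=S_1^0+\sqrt\epsilon\,z/p_1+o(\sqrt\epsilon),\qquad z'+\rho z=\psi,\quad z(0)=0. \tag{16}$$

For $\psi=\psi_0$, the coefficient $z/p_1$ equals $\kappa$.

For $s<t$ and $h=t-s$, define

$$G(v)=U_\epsilon(a(s),v)-L_\epsilon(a(t),v)-V_1(s,t),\qquad I(v)=\int_s^t|a'(r)|\int_{b(r)}^vc(a(r),y)\,\mathrm dy\,\mathrm dr.$$

The differential equation gives the exact identity

$$C_0(a(s),v)-C_0(a(t),v)-V_1(s,t)=I(v)-\sqrt\epsilon\int_s^t\psi, \tag{17}$$

and hence

$$G(v)=\epsilon\,d_\epsilon(a(s),v)+I(v)-\sqrt\epsilon\int_s^t\psi+O(\epsilon h). \tag{18}$$

For a sufficiently large constant $\Lambda$, the points $v_-=b(s)-\Lambda\epsilon$ and $v_+=(b(s)+\Lambda\epsilon)\wedge1$ satisfy

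$$U_\epsilon(a(s),v_-)\le\pi(s)\le U_\epsilon(a(s),v_+). \tag{19}$$

The function $I$ is increasing. For each fixed $\Gamma$, uniformly in $s$ and $h\le\Gamma\sqrt\epsilon$,

$$I(v_\pm)=\tfrac12m(s)h^2+o(\sqrt\epsilon\,h). \tag{20}$$

**Lower estimate for the supremum.** Consider case (a), and take $\psi=\psi_0-\eta$ with $\eta>0$. We show that $a$ is a subsolution for small $\epsilon$. By (19) and monotonicity of $L_\epsilon$, it suffices to prove $G(v)\ge0$ for $v\ge v_-$.

Since $c$, $|a'|$ and $|b'|$ are bounded away from zero, there is $\gamma>0$ with

$$I(v)\ge\gamma h\big(h+(v-b(s))_+\big)-O(\epsilon h).$$

For a large fixed $\Gamma$, (18) thus gives $G(v)\ge0$ whenever $h+(v-b(s))_+\ge\Gamma\sqrt\epsilon$. In the remaining case, $d_\epsilon(a(s),v)=d(s)+o(1)$ uniformly. Equations (18) and (20) and the arithmetic–geometric mean inequality yield

$$G(v)\ge\sqrt\epsilon\,h\Big(\sqrt{2d_\epsilon(a(s),v)\,m(s)}-\psi(s)-o(1)\Big)=\sqrt\epsilon\,h\,(\eta-o(1))\ge0.$$

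Since $a$ is continuous, Lemma 1 and Theorem 1 provide an admissible model with $S_1\ge a$ on $[0,t^*)$. Use (16) and let $\eta\downarrow0$.

In case (b), take a smooth function $0\le\chi\le1$ with compact support in $(0,1)^2$. For small $\epsilon$, the functions $C_0\pm\epsilon\chi$ are copulas, and the band between them lies in $\mathcal C_\epsilon$. Apply case (a) with $d=2\chi$ and let $\chi\uparrow1$.

**Upper estimate for the supremum.** This argument covers both cases. Take $\psi=\psi_0+\eta$. Build a grid backward from the target time, giving each point $r$ the predecessor $(r-\sqrt\epsilon\,\psi(r)/m(r))_+$. We show that every model with copula $C\in\mathcal C_\epsilon$ satisfies $S_1\le a$ on this grid.

On the first interval $[0,h]$ we have $v_+=1$. Equations (17) and (20) give

$$a(h)-(1-V_1(h))\ge\sqrt\epsilon\,h\,\big(\psi(0)/2-o(1)\big)>0,$$

while $S_1(h)\le1-V_1(h)$. On every later interval $[s,t]$, equations (18) and (20) give, uniformly,

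$$G(v_+)=\epsilon\left(d(s)-\frac{\psi(s)^2}{2m(s)}+o(1)\right)<0.$$

If $S_1(s)\le a(s)$, then (8) and (19) imply

$$C(S_1(t),v_+)\le U_\epsilon(a(s),v_+)-V_1(s,t)<L_\epsilon(a(t),v_+)\le C(a(t),v_+).$$

Hence $S_1(t)<a(t)$. Induction, (16) and $\eta\downarrow0$ give the matching upper estimate.

**The infimum.** By symmetry, the supremum of $S_2(t)$ is $S_2^0(t)+\sqrt\epsilon\,\kappa(t)p_1(t)/p_2(t)+o(\sqrt\epsilon)$. Every model under consideration satisfies $S_k(t)\ge\pi(t)$ and $C_0(S_1(t),S_2(t))=\pi(t)+O(\epsilon)$. Up to a uniform $O(\epsilon)$, the value $S_1(t)$ is therefore a decreasing $\mathcal C^1$ function of $S_2(t)$, with slope $-p_2(t)/p_1(t)$ at $S_2^0(t)$. Its infimum is $S_1^0(t)-\kappa(t)\sqrt\epsilon+o(\sqrt\epsilon)$. ∎
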